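# Nearly Minimax-Optimal Sample Complexity of Decentralized Policy Learning with Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does a team need to learn a near-optimal joint policy when no member sees everything? We study team decision problems with a known bounded payoff and independent inputs, whose distributions are unknown and whose supports are arbitrarily large. Each decision observes a prescribed subset of the inputs, and a joint action is described by $L$ bits. For one agent with perfect recall, $O(L/\varepsilon^2)$ samples suffice. When each decision observes at most $r\ge1$ of a fixed number $n>r$ of inputs, we prove that the minimax sample complexity is
$$\widetilde\Theta\big((L/\varepsilon)^{2^r}\big).$$
Support sizes therefore play no role, but each additional observed input squares the cost. For agents that act over long horizons and pairwise share at most $s$ inputs, we give an algorithm built from backward natural policy gradient sweeps. For fixed $s$, its sample complexity is polynomial in $L$, $1/\varepsilon$ and the number of agents, with the optimal exponent of $L$. As a consequence, a tester for a dense graph property can be turned into a distance estimator with polynomial overhead.

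## 1 Introduction

Many decision systems consist of agents that share an objective but act on different information. Examples include sensor networks, robot teams and supply chains. Team decision theory (Radner, 1962) models such a system by a common payoff together with a specification of what each decision may observe. When the distribution of the environment is unknown, the joint policy must be learned from samples.

If inputs may be correlated, this task includes learning an arbitrary classifier, and its cost grows with the support size. Guo et al. (2021) asked how far independence of the inputs can replace assumptions on the policy class. Their bounds require small supports or a monotonicity property.

For a single agent, Barua and Khodadadian (2026) analyze natural policy gradient (NPG) with backward sweeps. Each sweep uses a few fresh samples and updates an exponential-weights rule at every state. Their potential function is averaged over the states that the comparator visits. As a result, the number of sweeps in their small-batch theorems does not depend on the number of states.

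A backward sweep needs decisions that are ordered by their information. A team has no such order: two rules can each depend on the other, although neither sees all that the other sees. We recover an order from the following observation. When one agent runs sampled sweeps, it consults another agent's rule only through a short table, which is a function of the inputs that *both* agents observe. We treat this table as the action of a new, less informed agent and continue the sweep until no agent remains.

The paper makes three contributions.

1. **Long-horizon teams.** If any two agents share at most $s$ inputs, then $O((L/\varepsilon^2)^{2^{s+1}})$ samples suffice. For fixed $s$, the hidden factor is polynomial in the number of agents. It does not depend on the horizons, the number of inputs or their supports (Theorem 1).
2. **A sharp upper bound.** If each decision observes at most $r$ of a fixed number of inputs, then $\widetilde O((L/\varepsilon)^{2^r})$ samples suffice (Theorem 2).
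3. **An information-theoretic lower bound.** Every learner needs $\widetilde\Omega((L/\varepsilon)^{2^r})$ samples, already with $r+1$ inputs (Theorem 3). This matches Theorem 2, and it matches the exponent of $L$ in Theorem 1.

## 2 Related Literature

Work on learning adaptive policies with independent inputs has concentrated on one decision maker who remembers every observation. This includes semi-bandit learning under monotonicity (Agarwal et al., 2023; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026), its extension beyond monotonicity (Harada et al., 2026), and Markov decision processes (MDPs) with exogenous noise (Wan et al., 2024). Planning bounds that are free of the state space go back to Kearns et al. (2002).

A team whose decisions each see one input is a dense partite constraint satisfaction problem, also called a free game (Aaronson et al., 2014). For bounded alphabets, about $\varepsilon^{-4}$ sampled variables determine its value (Alon et al., 2003; Mathieu and Schudy, 2008). When decisions see several inputs, the closest results concern nondeterministic testing (Lovász and Vesztergombi, 2013). The general bounds we know there are towers of exponentials (Karpinski and Markó, 2015).

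| Source | Setting | Samples per input | Output |
|---|---|---|---|
| Guo et al. (2021) | Supports of size $k$ | $O(nk/\varepsilon^2)$ | Policy |
| Barua and Khodadadian (2026) | One agent, $H$ stages, $A$ actions, $\varepsilon\le1/H$ | $O(H\log A/\varepsilon^2)$ | Policy |
| Mathieu and Schudy (2008) | $r=1$, bounded $n$ and $L$ | $O(\varepsilon^{-4})$ | Value |
| Karpinski and Markó (2015) | General $r$ | Tower of height $O(r)$ | Value |
| **Theorem 1** | Overlap $s$, fixed number of agents | $O((L/\varepsilon^2)^{2^{s+1}})$ | Policy |
| **Theorems 2 and 3** | Fixed $n>r$ | $\widetilde\Theta((L/\varepsilon)^{2^r})$ | Policy |

*Table 1. Payoffs are scaled to $[0,1]$. In the second row, an input is the successor of one state, action and stage.*

Several of our tools are borrowed. Guessing actions on a sample and responding to the guess is the exhaustive sampling method of Arora et al. (1999) and Goldreich et al. (1998). The log-sum-exp backup corresponds to the dilated entropy of Hoda et al. (2010). The lower bound combines the Merlin–Arthur protocol of Aaronson and Wigderson (2009), majority-based random access codes (see Ambainis et al., 2008), and proof composition (Arora and Safra, 1998).

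## 3 Problem Formulation

### 3.1 Team decision problems

The inputs $X_1,\dots,X_n$ are independent, with $X_i\sim P_i$ on a finite set $\mathcal X_i$. Finiteness avoids questions of measurability, and no bound depends on $|\mathcal X_i|$. For $E\subseteq[n]$, let $x_E$ and $x_{-E}$ denote the coordinates inside and outside $E$.

There are $J$ agents. At stage $h\in[H_j]$, agent $j$ observes the inputs in $O_j^h$, where
$$O_j^1\subseteq\dots\subseteq O_j^{H_j}=:O_j\subseteq[n].$$
It acts by a *rule* $\pi_j^h:\mathcal X_{O_j^h}\to\mathcal A_j^h$, with $\mathcal A_j^h$ finite. A *policy* $\pi$ is the collection of all rules, and $\pi(x)$ lists all actions taken on input $x$. For a payoff $R(x,a)\in[0,1]$, put
$$V(\pi)=\mathbb E\,R(X,\pi(X)),\qquad V^\star=\max_\pi V(\pi).$$

We use three parameters.

- The number of *action bits* of agent $j$ is $L_j=\sum_h\log_2|\mathcal A_j^h|$, and $L\ge2$ is an upper bound on $\sum_jL_j$.
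- The *arity* is $r=\max_j|O_j|$.
- The *overlap* is $s=\max_{j\ne k}|O_j\cap O_k|$.

For example, suppose each agent controls its own MDP, with known dynamics driven by privately observed noise, and the payoff depends on the joint trajectory. This is a version of the transition-independent model of Becker et al. (2004), with $s=0$ and $L=JH\log_2A$.

The learner knows everything except the $P_i$. It receives $N$ independent copies of $X$ and returns a policy $\widehat\pi$. Its *expected gap* is $V^\star-\mathbb EV(\widehat\pi)$. Throughout, $0<\varepsilon\le1/2$ and $\Lambda=L/\varepsilon$.

### 3.2 The backward sweep

Consider one agent with sets $O^1\subseteq\dots\subseteq O^H=O$ and action sequences $\mathcal A=\prod_h\mathcal A^h$, where $|\mathcal A|\ge2$. Draw samples $X^1,\dots,X^T$ and put
$$x^{h,t}=(x_{O^h},X^t_{-O^h}),\qquad \eta=\sqrt{8\ln|\mathcal A|/T}.$$
Start from uniform randomized rules $\mu_1^h$. In sweep $t$, set $f_t^{H+1}=R$ and, for $h=H,\dots,1$, compute
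$$\begin{aligned}
\widehat Q_t^h(x,a^{1:h})&=f_t^{h+1}(x^{h,t},a^{1:h}),\\
f_t^h(x,a^{1:h-1})&=\frac1\eta\ln\sum_{a^h}\mu_t^h(a^h\mid x,a^{1:h-1})\,e^{\eta\widehat Q_t^h(x,a^{1:h})},\\
\mu_{t+1}^h(a^h\mid x,a^{1:h-1})&=\mu_t^h(a^h\mid x,a^{1:h-1})\,e^{\eta(\widehat Q_t^h(x,a^{1:h})-f_t^h(x,a^{1:h-1}))}.
\end{aligned}\tag{1}$$
All stage-$h$ quantities depend on $x$ only through $x_{O^h}$.

To output a deterministic policy, draw $\tau$ uniformly from $[T]$ and one uniform number for each stage. Use these fixed numbers to sample from $\mu_\tau^1,\dots,\mu_\tau^H$ by inversion.

This is the sweep of Barua and Khodadadian (2026), with a log-sum-exp in place of their post-update average.

### 3.3 A constructed family of team problems

In our hard instances, one agent stores a long string and the others help to retrieve its bits.

**Definition 1.** An *$r$-input memory* of length $\ell$ and margin $\gamma\in(0,1]$ consists of:

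- independent inputs $Y=(Y_1,\dots,Y_r)$ with fixed laws;
- a *keeper*, which observes $Y$;
- *helpers*, each of which observes a proper subset of the coordinates of $Y$;
- a payoff $R_{i,b}(y,a)\in[0,1]$ for each *query* $(i,b)\in[\ell]\times\{\pm1\}$.

For a keeper rule $\kappa$, let $\phi_\kappa(i,b)$ be the maximum of $\mathbb ER_{i,b}$ over the helper rules. Thus the helpers know the query and the keeper does not. With $I$ uniform on $[\ell]$, we require a number $v$ with two properties.

- **(C)** For every $w\in\{\pm1\}^\ell$, some $\kappa$ satisfies $\mathbb E\phi_\kappa(I,w_I)\ge v$.
- **(S)** For every $\kappa$ there is $w^\kappa\in\{\pm1\}^\ell$ such that, for every random sign $B$ jointly distributed with $I$,
$$\mathbb E\phi_\kappa(I,B)\le v-\gamma\,\mathbb P(B\ne w^\kappa_I).$$

A memory defines a team problem once we add the query as an input observed by all helpers. In instance $w$ of the family, this input is distributed as $(I,w_I)$. Appendix A constructs long memories.

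## 4 Sample-Based Setting

### 4.1 Agents with bounded overlap

Put
$$M=2^sJ^2,\qquad \Gamma=\left\lceil\frac{(s+2)^3JM^{s+1}L}{\varepsilon^2}\right\rceil,\qquad T_d=\Gamma^{2^{s+1-d}}.$$

To *eliminate* an agent, we define its rules by running (1) on fresh samples. The actions of other agents that this computation needs are read from tables. Each table becomes the action of a new one-stage agent. Appendix B.1 specifies the tables.

**Algorithm 1 (elimination by backward sweeps).**

1. Eliminate each original agent, using $\Gamma$ samples for each.
2. For $d=s,\dots,0$, merge agents with equal observation sets. Then eliminate every agent that observes exactly $d$ inputs, using $T_d$ samples for each.
3. No agent remains. Substitute back to obtain a policy for the original problem.

**Theorem 1.** *For every problem with $J\ge2$ agents and overlap at most $s$, Algorithm 1 has expected gap at most $\varepsilon$ and uses at most $(s+2)\Gamma^{2^{s+1}}$ samples.*

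The polynomial dependence on $J$ has a consequence for property testing. The distance between two graphs on the same vertices is the fraction of pairs on which they differ. An $\varepsilon$-tester uses adjacency queries to distinguish, with probability $2/3$, graphs with a property from graphs at distance more than $\varepsilon$ from it. Fischer and Newman (2007) showed that testable properties admit distance estimators, with a tower-type loss. Gishboliner et al. (2023) reduced the loss to doubly exponential, leaving a polynomial loss open.

**Corollary 1.** *If a graph property $\mathcal P$ has an $\varepsilon$-tester with $q$ queries, then the distance to $\mathcal P$ can be estimated within $O(\varepsilon)$, with probability $2/3$, using $\mathrm{poly}(q,1/\varepsilon)$ queries.*

*Proof.* Repeat the tester and relabel the vertices at random (Goldreich and Trevisan, 2003). We may then assume that it inspects the subgraph on $k=O(q\log(1/\varepsilon))$ distinct random vertices and errs with probability at most $\varepsilon$. For the input graph $G$, put
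$$\Psi(G')=\operatorname{dist}(G,G')+\mathbb P(\text{the tester rejects }G').$$
Then $|\min\Psi-\operatorname{dist}(G,\mathcal P)|\le\varepsilon$. For the upper bound, take a nearest $G'\in\mathcal P$. For the lower bound, either $G'$ is within $\varepsilon$ of $\mathcal P$ or $\Psi(G')\ge1-\varepsilon$.

Let $n=\lceil k^2/\varepsilon\rceil$. If $G$ has fewer than $n$ vertices, read it entirely. Otherwise take $n$ uniform vertices as inputs. For each pair $\{i,j\}$, one agent observes $(X_i,X_j)$ and outputs a bit, so the outputs form a graph on $[n]$. The cost is the sum of two terms:

- the fraction of outputs that differ from $G(X_i,X_j)$;
- the rejection probability of the tester's decision rule on $k$ distinct random vertices of the output graph.

The payoff is one minus half the cost.

Answering according to $G'$ costs at most $\Psi(G')+2\varepsilon$. Conversely, given a policy, color the vertices of $G$ independently and uniformly from $[n]$. Define $G'$ on each pair with distinct colors by the rule of the corresponding agent. The law of $k$ distinct vertices with independent colors is within total variation $\varepsilon$ of the law of $k$ independent vertices with distinct colors. Hence $\mathbb E\Psi(G')$ exceeds the policy's cost by at most $2\varepsilon$. The optimal cost is therefore within $3\varepsilon$ of $\operatorname{dist}(G,\mathcal P)$.

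Apply Theorem 1 with $s=1$ and $J=L=\binom n2$, and evaluate the learned policy on $O(\varepsilon^{-2})$ further samples. Markov's and Hoeffding's inequalities give the accuracy. By Lemma 4(b), applied in every round, the payoff is evaluated only at tuples of sampled vertices. It suffices to query all pairs of these vertices. ∎

### 4.2 Decisions with bounded arity

If the arity is $r$, grouping the rules by observation set gives overlap at most $r-1$. Theorem 1 then yields the order $(L/\varepsilon^2)^{2^r}$. A finer elimination halves the exponent of $1/\varepsilon$.

**Theorem 2.** *For $1\le r\le n$, every problem with $n$ inputs and arity at most $r$ has a learner with expected gap at most $\varepsilon$ that uses at most*
$$\Lambda^{2^r}(\log_2\Lambda)^{C_n}$$
*samples, where $C_n$ depends only on $n$.*

The learner first optimizes under the product of the empirical marginals. It then extends the solution to unseen values, one input at a time.

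### 4.3 Information-theoretic lower bound

**Theorem 3.** *For each $r\ge1$ there is $C_r$ such that the following holds whenever $L\ge C_r$ and $\varepsilon\le1/C_r$. There is a problem with $r+1$ inputs, fewer than $2^{r+1}$ one-stage agents, at most $L$ action bits, arity at most $r$ and overlap at most $r-1$, for which any learner with expected gap at most $\varepsilon$ under every product distribution needs*
$$N\ge\Lambda^{2^r}(\log_2\Lambda)^{-C_r}.$$

**Corollary 2.** *For fixed $n>r\ge1$, and $L,\varepsilon$ as in Theorem 3, the minimax sample complexity over problems of arity at most $r$ is $\widetilde\Theta((L/\varepsilon)^{2^r})$.*

*Proof.* Pad the problem of Theorem 3 with constant inputs and compare with Theorem 2. ∎

**Remark 1.** Taking $r=s+1$ shows that the exponent $2^{s+1}$ of $L$ in Theorem 1 cannot be lowered. Taking $r=2$ shows that, with three inputs and action sets of constant size, the minimax gap decays as $N^{-1/4}$ up to logarithms. The single-agent rate is $N^{-1/2}$.

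## 5 Conclusion

With independent inputs, every team problem of the form in Section 3.1 is learnable at a cost that does not depend on the supports. For a fixed number of inputs, we have determined that cost up to logarithmic factors.

Two limitations remain. Our algorithms are not computationally efficient. Also, the constants in Theorem 2 depend on $n$, so for long-horizon agents we only locate the exponent of $1/\varepsilon$ between $2^{s+1}$ and $2^{s+2}$.

## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
- A. Agarwal, R. Ghuge, V. Nagarajan, Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2023.
- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
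- A. Ambainis, D. Leung, L. Mančinska, M. Ozols. Quantum random access codes with shared randomness. arXiv, 2008.
- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
- S. Arora, S. Safra. Probabilistic checking of proofs. *JACM*, 1998.
- A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv, 2026.
- R. Becker, S. Zilberstein, V. Lesser, C. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR*, 2004.
- E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
- E. Fischer, I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 2007.
- L. Gishboliner, N. Kushnir, A. Shapira. Testing versus estimation of graph properties, revisited. *RANDOM*, 2023.
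- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- O. Goldreich, L. Trevisan. Three theorems regarding testing graph properties. *Random Struct. Algorithms*, 2003.
- C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions. *COLT*, 2021.
- T. Harada, Y. Kawase, H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
- S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 2010.
- T. Hu, R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
- M. Karpinski, R. Markó. Explicit bounds for nondeterministically testable hypergraph parameters. arXiv, 2015.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
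- L. Lovász, K. Vesztergombi. Non-deterministic graph property testing. *Combin. Probab. Comput.*, 2013.
- C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- R. Radner. Team decision problems. *Ann. Math. Statist.*, 1962.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
- J. Wan, S. Sinclair, D. Shah, M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
- Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

# Appendix

## A Properties of the constructed family

**Lemma 1.** *For $k\ge1$ and odd $D$, there is a one-input memory with $2k$ action bits, length $Dk^2$ and margin $1/(24\sqrt D)$.*

*Proof.* Index positions by $(c,\rho,p)\in[D]\times[k]\times[k]$. The input is $Y_1=(z,\sigma)$, with $z\subseteq[k]$ and $\sigma\in\{\pm1\}^D$ independent and uniform. Put $\chi_z(u)=\prod_{p\in z}u_p$.

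The keeper outputs $a\in\{\pm1\}^k$. One helper, which knows only the query $((c,\rho,p),b)$, outputs a vector in $\{\pm1\}^k$. Let $U$ be this vector with coordinate $p$ overwritten by $b$. The payoff is
$$\tfrac12+\tfrac12\sigma_ca_\rho\chi_z(U).$$
Let $\lambda_t=\mathbb E|\sigma_1+\dots+\sigma_t|$ and $v=\frac12+\frac{\lambda_D}{2D}$.

For (C), split $w$ into rows $w_{c\rho}\in\{\pm1\}^k$. The helper outputs $w_{c\rho}$, and the keeper outputs $a_\rho=\operatorname{sign}\sum_c\sigma_c\chi_z(w_{c\rho})$. The value is $v$.

For (S), we first bound a Rademacher sum. We have $\lambda_{t+1}-\lambda_t=\mathbb P(\sigma_1+\dots+\sigma_t=0)$, which is at least $1/\sqrt{2D}$ for even $t<D$. Since $D-1$ is even, $\lambda_D-\lambda_t\ge(D-t)/(3\sqrt D)$. Given $m\in[-1,1]^D$, replace each $|m_c|$ by an independent Bernoulli variable with that mean. Symmetry and Jensen's inequality give
$$\mathbb E\Big|\sum_c\sigma_cm_c\Big|\le\lambda_D-\frac1{3\sqrt D}\sum_c(1-|m_c|).\tag{2}$$

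Fix $\kappa$ and choose $w_i^\kappa\in\arg\max_b\phi_\kappa(i,b)$. Given $(I,B)$, let $B'$ equal $B$ or $w_I^\kappa$ with probability $1/2$ each. Then
$$\mathbb E\phi_\kappa(I,B)\le\mathbb E\phi_\kappa(I,B'),\qquad \min_w\mathbb P(B'\ne w_I)=\tfrac12\mathbb P(B\ne w_I^\kappa).$$
Let the helper respond optimally to $(I,B')$, and put $m_{c\rho}(z)=\mathbb E[\chi_z(U)\mid c,\rho]$. By (2) and $1-|m|\ge(1-m^2)/2$,
$$\mathbb E\phi_\kappa(I,B')\le v-\frac1{12\sqrt D}\,\mathbb E\big[1-m_{c\rho}(z)^2\big].$$
Parseval's identity gives $\mathbb E_zm_{c\rho}(z)^2=\sum_u\mathbb P(U=u\mid c,\rho)^2$. This is at most the conditional probability of a most likely value $u_{c\rho}$. Since $U_p=B'$,
$$\mathbb E[1-m_{c\rho}(z)^2]\ge\mathbb P(U\ne u_{c\rho})\ge\min_w\mathbb P(B'\ne w_I).$$
Combining the last three displays proves (S). ∎

The next lemma uses two published results, in which $\beta,\alpha_0>0$ and $q_0$ are absolute constants.

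- **Good codes** (Spielman, 1996). For every $k$ there is a systematic code $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^{O(k)}$ of relative distance at least $\beta$, computed by a circuit of size $O(k)$.
- **Short assignment testers** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). For every satisfiable Boolean circuit of size $m$, there is a list of constraints, each on $q_0$ Boolean variables, over the circuit's inputs and $m\,\mathrm{polylog}\,m$ auxiliary variables. Every satisfying input extends to an assignment that satisfies all constraints. An assignment whose input part is at relative distance $\delta$ from the satisfying inputs violates at least an $\alpha_0\delta$ fraction of them.

**Lemma 2.** *There are absolute constants $q$, $C_0$ and $\alpha\in(0,1]$ such that the following holds for all large $\ell$, with $k=\lfloor\ell/(\log_2\ell)^{C_0}\rfloor$. For each $(p,b)\in[k]\times\{\pm1\}$ there is a random test $(z,c_1,\dots,c_q,\psi)$, consisting of a uniform codeword position $z$, cells $c_e\in[\ell]$ and a predicate $\psi:\{\pm1\}^q\to\{0,1\}$. Writing $w_c=(w_{c_1},\dots,w_{c_q})$, it satisfies:*

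*(a) A uniformly chosen one of the $q$ cells is uniform on $[\ell]$.*

*(b) If $u_p=b$, some $w\in\{\pm1\}^\ell$ always satisfies $\psi(w_c)=1$ and $w_{c_1}=\mathrm{Enc}(u)_z$.*

*(c) For every $w$ there is $u$ with $u_p=b$ and $\mathbb P(w_{c_1}\ne\mathrm{Enc}(u)_z)\le\alpha^{-1}\mathbb P(\psi(w_c)=0)$.*

*Proof.* Apply the assignment tester to a circuit of size $O(k)$ that recognizes $\{\mathrm{Enc}(u):u_p=b\}$. For large $C_0$, it has at most $\ell/2$ variables. Draw a uniform input variable $z$, followed by the $q_0$ variables of a uniform constraint. Let $\nu$ be the law of a uniformly chosen one of these $q_0+1$ variables.

Give each variable $y$ its own block of $\lceil\nu(y)\ell/2\rceil$ cells. At most $\ell$ cells are used. For each drawn variable, choose two independent uniform cells of its block, with $c_1$ the first cell for $z$. The predicate checks that each pair agrees and that the values satisfy the constraint. Constant blocks give (b).

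The average law $\nu'$ of these $2(q_0+1)$ cells is at most $2/\ell$ pointwise. Add equally many cells drawn from the law $2/\ell-\nu'$, which the predicate ignores. This gives (a).

For (c), let $\delta=\mathbb P(\psi(w_c)=0)$ and assign each variable the majority value of its block. A minority fraction $\theta\le1/2$ satisfies $\theta\le2\theta(1-\theta)$. Hence the first cell of each drawn variable differs from its majority with probability at most $\delta$. The majority assignment therefore violates at most a $(q_0+1)\delta$ fraction of the constraints. Its input part is within $(q_0+1)\delta/\alpha_0$ of some $\mathrm{Enc}(u)$ with $u_p=b$. Take $\alpha^{-1}=1+(q_0+1)/\alpha_0$. ∎

**Lemma 3.** *Suppose there is an $r$-input memory with $L$ action bits, margin $\gamma$ and large length $\ell$. With $k$ as in Lemma 2, there is an $(r+1)$-input memory with $(q+1)L+q$ action bits, length $\ell k$ and margin $\alpha\beta\gamma/(12q)$.*

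*Proof.* Write a query as $Q=(\rho,p,b)$, with $\rho\in[\ell]$ and $p\in[k]$. The new input $Z$ consists of a uniform codeword position $z$ and, conditionally on $z$, one test for every $(p,b)$. Below, $(c,\psi)$ is the test selected by $Q$. The decisions are as follows.

- The new keeper observes $(Y,Z)$ and has the old keeper's action set.
- A *prover* observes $(Q,Y)$ and has the same action set.
- An *announcer* observes $(Q,Z)$ and outputs $t\in\{\pm1\}^q$.
- There are $q+1$ copies of the old helpers, which also observe $(Q,Z)$.

Every decision except the new keeper misses a coordinate of $(Y,Z)$, so it is a valid helper. The payoff is
$$\frac13\Big(R_{\rho,t_1}+\frac1q\sum_{e=1}^qR_{c_e,t_e}+\gamma\,\psi(t)\Big).$$
The first term uses the new keeper's action, and the terms in the sum use the prover's action. Each of these terms has its own copy of the old helpers. Put $v'=(2v+\gamma)/3$.

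For (C), let the string have rows $u_\rho\in\{\pm1\}^k$. Given $Z$, the keeper uses the old rule for the string $(\mathrm{Enc}(u_\rho)_z)_{\rho\in[\ell]}$. Given $Q$, the prover uses the old rule for the string that Lemma 2(b) assigns to $u_\rho$. The announcer reports the cells of that string truthfully. The copied helpers can compute $t$ from $(Q,Z)$, and they respond optimally. Now $\rho$ is uniform given $Z$, and a random $c_e$ is uniform given $Q$. The old property (C) gives value at least $v'$.

For (S), fix a keeper r. For each $Z$, the old property (S) associates a string $m(Z)\in\{\pm1\}^\ell$ with it. Let $u_\rho$ minimize $\mathbb P_Z(m_\rho(Z)\ne\mathrm{Enc}(u)_z)$ over $u$. We show that the string with rows $u_\rho$ satisfies (S).

Take a random query $Q=(\rho,p,B)$, independent of $(Y,Z)$, with $(\rho,p)$ uniform. Fix all other rules, and let $w(Q)$ be the string associated with the prover's rule at $Q$. Define
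$$\delta_1=\mathbb P(t_1\ne m_\rho(Z)),\quad \delta_2=\frac1q\sum_e\mathbb P(t_e\ne w(Q)_{c_e}),\quad \delta_3=\mathbb P(\psi(t)=0).$$
Apply the old (S) conditionally on $Z$ for the first term, and conditionally on $Q$ for the sum. The value is at most $v'-\frac\gamma3(\delta_1+\delta_2+\delta_3)$.

The string $w(Q)$ fails its test with probability at most $\delta_3+q\delta_2$. Lemma 2(c) supplies $u(Q)$ with $u(Q)_p=B$ and
$$\mathbb P\big(m_\rho(Z)\ne\mathrm{Enc}(u(Q))_z\big)\le\delta_1+q\delta_2+\frac{\delta_3+q\delta_2}\alpha\le\frac{2q}\alpha(\delta_1+\delta_2+\delta_3).$$
If $B\ne(u_\rho)_p$, then $u(Q)\ne u_\rho$. By the code distance and the minimality of $u_\rho$, the event on the left then has probability at least $\beta/2$ given $Q$. Thus
$$\delta_1+\delta_2+\delta_3\ge\frac{\alpha\beta}{4q}\,\mathbb P(B\ne(u_\rho)_p),$$
which proves (S). ∎

## B Supporting lemmas for the sample-based setting

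In the notation of Section 3.2, let $\mathcal Y^h(x)$ be the set of points $y$ such that

- $y_{O^h}=x_{O^h}$;
- $y_i\in\{X_i^1,\dots,X_i^T\}$ for every $i\in O\setminus O^h$;
- $y_{-O}=X^t_{-O}$ for some $t$.

**Lemma 4.** *(a) The output of (1) has expected gap at most $\sqrt{\ln|\mathcal A|/(2T)}$.*

*(b) The stage-$h$ quantities at $x$ depend on $R$ only through $R(y,\cdot)$ for $y\in\mathcal Y^h(x)$.*

*Proof.* Part (b) follows by backward induction from $x^{H,t}\in\mathcal Y^H(x)$ and $\mathcal Y^{h+1}(x^{h,t})\subseteq\mathcal Y^h(x)$.

For (a), we adapt the potential argument of Barua and Khodadadian (2026). Fix a policy $\pi$ and a fresh draw $X$. Let $a=\pi(X)$ and $O^{H+1}=[n]$.

Given the earlier samples, $f_t^{h+1}(X,\cdot)$ depends only on $X_{O^{h+1}}$ and $X^t_{-O^{h+1}}$, while $a^{1:h}$ depends only on $X_{O^h}$. Exchanging the coordinates in $O^{h+1}\setminus O^h$ between $X$ and $X^t$ therefore gives
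$$\mathbb E\widehat Q_t^h(X,a^{1:h})=\mathbb Ef_t^{h+1}(X,a^{1:h}).$$
The potential $\Phi_t=-\sum_h\mathbb E\ln\mu_t^h(a^h\mid X,a^{1:h-1})$ is nonnegative and starts at $\ln|\mathcal A|$. Telescoping over $h$ yields
$$\Phi_t-\Phi_{t+1}=\eta\big(V(\pi)-\mathbb Ef_t^1(X)\big).$$

Exchanging the coordinates in $O^1$ gives $\mathbb Ef_t^1(X)=\mathbb Ef_t^1(X^t)$. At $x=X^t$, recursion (1) becomes
$$e^{\eta f_t^1(X^t)}=\mathbb E_{a'\sim\mu_t(\cdot\mid X^t)}e^{\eta R(X^t,a')}.$$
Since $\mu_t$ is independent of $X^t$, Hoeffding's lemma gives $\mathbb Ef_t^1(X^t)\le\mathbb EV(\mu_t)+\eta/8$. Summing over $t$,
$$V(\pi)-\frac1T\sum_t\mathbb EV(\mu_t)\le\frac{\ln|\mathcal A|}{\eta T}+\frac\eta8.$$
The average on the left is the expected value of the output. Substituting $\eta$ proves (a). ∎

### B.1 Proof of Theorem 1

Call Step 1, and each value of $d$ in Step 2, a *round*. A round produces a new problem whose agents are the tables and the agents that were not eliminated. Its payoff is the old payoff, with the eliminated agents' actions computed by (1) from the new agents' actions. Any fixed convention may be used when table entries conflict. The learner knows this payoff.

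In the rounds described below, each eliminated rule uses only agents whose observation sets lie inside its own. Hence every policy of the new problem induces a policy of the old problem with the same value.

Conversely, take an optimal policy of the old problem. Replace the eliminated agents one at a time by the output of (1) against the current rules of the others, and fill the tables with the true values of those rules. The current rules are independent of the fresh samples. By Lemma 4(a), eliminating an agent with $L'$ action bits using $T$ samples loses at most $\sqrt{L'/T}$ in expectation. The expected gap of the algorithm is at most the sum of these losses.

Give an agent that observes $F$ and has $L_F$ action bits the *weight* $L_F/T_{|F|}$. Let $W$ be the total weight. Merging agents preserves $W$.

**First round.** By Lemma 4(b), the stage-$h$ quantities of agent $j$ need the actions of agent $k$ on $\mathcal Y^h(x)$. These form a table that is a function of $x_F$, where $F=O_j^h\cap O_k$. An entry is indexed by one sample for each input in $(O_j\cap O_k)\setminus F$, and by one sample for all of $O_k\setminus O_j$.

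The table thus has at most $L_k\Gamma^{s+1-|F|}$ bits. Since $2^e\ge e+1$ for integers $e\ge0$, its weight is at most $L_k/\Gamma$. For each $(j,k)$ the sets $F$ are nested, so there are at most $s+1$ of them. After this round,
$$W\le(s+1)JL/\Gamma.$$
The loss in the round is at most $\sum_j\sqrt{L_j/\Gamma}\le\sqrt{JL/\Gamma}$.

**Round $d$.** All observation sets have size at most $d$. Each is a subset of some $O_j\cap O_k$, so there are at most $M-1$ agents after merging. An agent observing $F$, with $|F|=d$, needs the other actions at the points $(x_F,X^t_{-F})$ for $t\le T_d$. Consider another agent, observing $F'$.

- If $F'\subsetneq F$, that agent survives the round and its action is read directly.
- Otherwise we create a table on $F\cap F'$ with $T_dL_{F'}$ bits. Here $|F\cap F'|<|F'|\le d$, so $T_d\le T_{|F'|}$ and $T_{|F\cap F'|}\ge T_{|F'|}^2$. The table weighs no more than the agent observing $F'$.

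The round therefore multiplies $W$ by at most $M$ and leaves only sets of size less than $d$. For $d=0$ there is at most one agent, and no table is created. By Cauchy–Schwarz, the loss in the round is at most $\sqrt{MW}$.

At the start of each of these rounds, $W\le(s+1)JM^sL/\Gamma$. By the choice of $\Gamma$, each of the $s+2$ rounds loses at most $\varepsilon/(s+2)$. The number of samples is at most $J\Gamma+sMT_1+T_0\le(s+2)T_0$. ∎

### B.2 Additional lemmas for bounded arity

The grouping of rules into agents now plays no role. Merge rules with equal observation sets, and write $\pi_O$ for the rule that observes $O$. Put
$$b_d=\Lambda^{2^d},\qquad\text{so that}\qquad b_{d+1}=b_d^2.$$
The symbol $\lesssim$ hides a factor $(\log_2\Lambda)^C$, where $C$ depends only on $n$. Such bounds are unaffected when $L$ or $\varepsilon$ is multiplied by a constant depending on $n$.

We allow payoffs $R(x,a,g(x))$, where the *side information* $g$ is a function of all inputs with $L$-bit values. The aim is to solve a problem while reading few bits of $g$. We use two kinds of tables on a set $E$.

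- A *$g$-table* is a map $x_E\mapsto(g(x_E,z))_{z\in\mathcal Z}$, for a list $\mathcal Z$ of points of $\mathcal X_{-E}$. Its size is $L|\mathcal Z|$.
- An *advice table* of size $K$ is an arbitrary map $\mathcal X_E\to\{0,1\}^K$.

Tables of the same kind on the same set are concatenated. The constructions use a random seed $\omega$. Its law may depend on $P$, $L$, $\varepsilon$, and the observation and action sets, but not on $R$ or $g$. The constructions serve only the analysis, so the dependence on $P$ is harmless.

For arity at most $r$, a *description* of a policy consists of:

1. for each $|E|\le r$, a $g$-table of size $\lesssim b_{r+1-|E|}$, whose list is determined by $\omega$;
2. for some of these $E$, an advice table of size $\lesssim b_{r-|E|}$;
3. for each rule, a decoder determined by $(R,\omega)$ that computes $\pi_O(x_O)$ from $x_O$ and the values at $x_E$ of the tables on sets $E\subseteq O$.

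We prove the following statement by induction on $r$.

**Statement $\mathsf S(r)$.** *For arity at most $r$, there are a seed, lists and decoders, using no advice, such that for every $g$:*

- *the described policy has expected gap at most $\varepsilon$;*
- *an estimate $\widehat v\in[0,1]$, computed from $(R,\omega)$ and the $g$-table on $\emptyset$, satisfies $\mathbb E|\widehat v-V^\star|\le\varepsilon$.*

Fix a payoff and an input $i$, and let $u$ denote the collection of rules that do not observe $i$. Let $\varphi_u(x_i)$ be the largest expected payoff given $X_i=x_i$, over all choices of the remaining rules.

**Lemma 5.** *Assume $\mathsf S(r-1)$, where $r\ge1$. There is $N\lesssim b_r$ such that, for every problem of arity at most $r$ and every product law, the empirical law $\widehat P_i$ of $N$ samples satisfies*
$$\mathbb E\sup_u|(\widehat P_i-P_i)\varphi_u|\le\varepsilon.$$

*Proof.* We use chaining. For fixed $x_i$, the number $\varphi_u(x_i)$ is the optimum of a problem of arity at most $r-1$ with side information $u$. Only its payoff depends on $x_i$, so one seed serves all $x_i$.

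Let $j_0=\lceil\log_2(1/\varepsilon)\rceil$. For $1\le j\le j_0$, apply $\mathsf S(r-1)$ with accuracy $2^{-j}/4$ and take the median of $O(\log(j_0/\varepsilon))$ independent estimates. This gives $v_j(x_i,u)$ such that, for each $(x_i,u)$,
$$\mathbb P_\omega\big(|v_j-\varphi_u(x_i)|\le2^{-j}\text{ for all }j\big)\ge1-\varepsilon.$$
Given the combined seed $\omega$, the functions $v_1,\dots,v_j$ depend on $u$ through $\lesssim(L2^j)^{2^r}$ bits.

Put $v_0=0$, and let $\Delta_j$ be $v_j-v_{j-1}$ clipped to $[-3\cdot2^{-j},3\cdot2^{-j}]$. No clipping occurs on the event above, and $|\sum_j\Delta_j|\le3$ always. Hence
$$\Big|\varphi_u(x_i)-\mathbb E_\omega\sum_j\Delta_j(x_i,u)\Big|\le5\varepsilon.$$
For fixed $\omega$, Hoeffding's maximal inequality gives
$$\mathbb E\max_u|(\widehat P_i-P_i)\Delta_j(\cdot,u)|\lesssim2^{-j}\sqrt{(L2^j)^{2^r}/N}\lesssim\varepsilon\sqrt{b_r/N},$$
where the last step uses $2^r\ge2$. Move the supremum inside $\mathbb E_\omega$ and sum over $j$. Some $N\lesssim b_r$ makes the total at most $11\varepsilon$. Rescale $\varepsilon$. ∎

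Take independent empirical marginals of this size and define
$$P^{(i)}=P_1\times\dots\times P_i\times\widehat P_{i+1}\times\dots\times\widehat P_n.$$
Thus $P^{(0)}=\widehat P$ and $P^{(n)}=P$. Let $\xi_i$ be the supremum in Lemma 5 when the other inputs follow $P^{(i)}$. Conditioning on those marginals gives $\mathbb E\xi_i\le\varepsilon$.

The rules that observe $i$ can be optimized separately for each $x_i$. Therefore the optima under $P^{(i)}$ and $P^{(i-1)}$ differ by at most $\xi_i$, and
$$\mathbb E|V^\star_{\widehat P}-V^\star_P|\le n\varepsilon.\tag{3}$$
Moreover, for every policy $\pi$, even one that depends on the data, its rules $u$ that do not observe $i$ satisfy
$$P_i\varphi_u\ge\widehat P_i\varphi_u-\xi_i\ge V_{P^{(i-1)}}(\pi)-\xi_i.\tag{4}$$

Now assume $\mathsf S(0),\dots,\mathsf S(r-1)$, and let $1\le|F|\le r$. Call a rule *inner* if it observes all of $F$, and *outer* otherwise. For each $x_F$, the inner rules form a problem of arity at most $r-|F|$. Its side information consists of $g$ and the outer rules, and has at most $2L$ bits.

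To *re-solve at $F$* under a product law, apply $\mathsf S(r-|F|)$ to all these problems with one fresh seed. In expectation, the result is within $\varepsilon$ of the best policy with the given outer rules.

**Lemma 6.** *Suppose a policy has a description whose advice tables are on sets of size at most $|F|$. After re-solving at $F$, it has a description with no advice on $F$, in which every new advice table is on a set of size less than $|F|$. If the old description has no advice, the new one needs none.*

*Proof.* Outer rules keep their descriptions, which use no table on $F$. A new inner rule $\pi_O$ reads $g$ and the outer rules at points $(x_E,z)$, where $F\subseteq E\subseteq O$ and $z\in\mathcal Z_E$, with
$$L|\mathcal Z_E|\lesssim b_{r+1-|E|}.$$
The values of $g$ form a $g$-table of the permitted size.

Consider an outer rule $\pi_{O'}$. Its values at these points depend only on $x_G$, where $G=O'\cap E$. Since $O'$ misses an element of $F$, we have $|G|\le|E|-1$, and so $L|\mathcal Z_E|\lesssim b_{r-|G|}$.

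If $|G|<|F|$ and the old description has advice, record these values as an advice table on $G$.

In all other cases, compute them with the decoder of $\pi_{O'}$. That decoder uses tables on sets $E'\subseteq O'$. If $E'\subseteq E$, reuse the table. Otherwise concatenate its values over $z\in\mathcal Z_E$. The result is a table of the same kind on $E''=E'\cap E$, where
$$|E''|\le\min\{|G|,\ |E'|-1\}.$$
For a $g$-table, the new size is
$$\lesssim b_{r+1-|E'|}\,b_{r-|G|}\le b_{r-|E''|}^2=b_{r+1-|E''|}.$$
An advice table arises here only when $|G|\ge|F|\ge|E'|$. Then $|E''|<|F|$, and the new size is
$$\lesssim b_{r-|E'|}\,b_{r-|G|}\le b_{r-|E'|}^2\le b_{r-|E''|}.$$
All tables used are on subsets of $O$, and their number is bounded in terms of $n$. ∎

**Lemma 7.** *Statement $\mathsf S(r)$ holds for every $r\ge0$.*

*Proof.* For $r=0$ there are at most $2^L$ policies. Evaluate them on $O(L/\varepsilon^2)$ samples and return the best one together with its empirical value. This reads $O(L^2/\varepsilon^2)=O(b_1)$ bits of $g$.

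For $r\ge1$, assume the statement for smaller arities and proceed in three steps.

*Step 1: reduce to few candidates.* As part of the seed, draw $\widehat P$ with $N\lesssim b_r$ points per input, as in Lemma 5. Describe an optimal policy for $\widehat P$ by treating each rule as an advice table. This is allowed because $L\le b_0$.

Re-solve under $\widehat P$ at every nonempty $F$ with $|F|\le r$, in order of decreasing size. The expected loss is at most $2^n\varepsilon$. By Lemma 6, the only remaining advice is on $\emptyset$, and it has $K\lesssim b_r$ bits.

The lists and decoders do not depend on the optimal policy or on $g$. Each string $\sigma\in\{0,1\}^K$ thus defines a candidate $\pi^\sigma$ from the $g$-tables. The best candidate is within $2^n\varepsilon$ of $V^\star_{\widehat P}$ in expectation.

*Step 2: select a candidate.* Draw $O(K/\varepsilon^2)$ points from $\widehat P$, enough to estimate all candidate values with expected maximum error $\varepsilon$. Select the empirically best candidate, and let $\widehat v$ be its empirical value.

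Append every value of $g$ used in this evaluation to the $g$-table on $\emptyset$. There are three contributions.

- The values of $g$ at the drawn points take $\lesssim LK/\varepsilon^2\lesssim b_1b_r\le b_{r+1}$ bits.
- A table on a single input is evaluated at no more than $N$ distinct arguments. This takes $\lesssim Nb_r\lesssim b_{r+1}$ bits.
- Tables on larger sets occur only when $r\ge2$. They take $\lesssim K\varepsilon^{-2}b_{r-1}\lesssim b_rb_1b_{r-1}\le b_{r+1}$ bits.

The positions read depend only on the seed. The selected string and $\widehat v$ are now functions of $(R,\omega)$ and the table on $\emptyset$. The selected policy therefore has a description without advice. By (3), $\mathbb E|\widehat v-V_P^\star|\le(2^n+n+1)\varepsilon$.

*Step 3: return to $P$.* For $i=1,\dots,n$, re-solve at $\{i\}$ under $P^{(i)}$. By (4), each step loses at most $2\varepsilon$ in expectation. By Lemma 6, the description remains free of advice.

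The final expected gap is at most $(2^n+3n+2)\varepsilon$. Rescaling $\varepsilon$ completes the induction. ∎

### B.3 Proof of Theorem 2

We use induction on $r$. Problems of arity zero are learnable from $O(L/\varepsilon^2)=O(b_1)$ samples by empirical maximization.

For $r\ge1$, Lemmas 5 and 7 give (3) and (4) with $N\lesssim b_r$. The learner forms $\widehat P$ and finds an optimal policy for it, defined arbitrarily at unseen points.

For $i=1,\dots,n$, it fixes the rules that do not observe $i$. For each $x_i\in\mathcal X_i$, the other rules form a problem of arity at most $r-1$ with known payoff, in which the remaining inputs follow $P^{(i)}$. The learner can sample that law by combining fresh data with draws from the empirical marginals. It runs the learner for arity $r-1$ on all these problems, using one common batch of $\lesssim b_r$ samples.

By (4), each step loses at most $2\varepsilon$ in expectation. With (3), the final expected gap is at most $3n\varepsilon$. The total number of samples is $\lesssim b_r$. Replacing $\varepsilon$ by $\varepsilon/(3n)$ proves the theorem. ∎

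### B.4 Proof of the information-theoretic lower bound

Start from Lemma 1 and apply Lemma 3 a total of $r-1$ times. The resulting memory has at most $2k(2q+1)^{r-1}$ action bits and margin
$$\gamma=\Big(\frac{\alpha\beta}{12q}\Big)^{r-1}\frac1{24\sqrt D}.$$
Choose the largest $k$ for which this bound on the action bits is at most $L$, and the largest odd $D$ for which $\gamma>4\varepsilon$.

For large $C_r$, the initial length is $Dk^2=\Theta_r(\Lambda^2)$ and is large enough for Lemma 3. Each application squares the length up to a polylogarithmic factor. Increasing $C_r$ if necessary, the final length satisfies
$$\ell\ge2\Lambda^{2^r}(\log_2\Lambda)^{-C_r}.$$

Form the team problem of Section 3.3, and merge decisions with equal observation sets. The agents then observe distinct proper subsets of $r+1$ inputs. Hence there are fewer than $2^{r+1}$ agents, the arity is at most $r$, and the overlap is at most $r-1$.

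Choose $w$ uniformly from $\{\pm1\}^\ell$, and suppose $N\le\ell/2$. The samples reveal at most $\ell/2$ coordinates of $w$. Given the samples and the learner's randomness, the other coordinates remain uniform. The learned keeper rule $\widehat\kappa$ therefore satisfies $\mathbb P(w_I\ne w_I^{\widehat\kappa})\ge1/4$.

By (C), $V^\star\ge v$ for every $w$. By (S), the expected gap averaged over $w$ is at least $\gamma/4>\varepsilon$. Some instance thus has expected gap greater than $\varepsilon$, which proves Theorem 3. ∎
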